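# Ridge Regularized Linear Models on Discrete Networks: Chordal Graphs and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strobl and Visweswaran showed that a ridge regularized linear model (RRLM) with a covariance-weighted penalty selects only Markov boundary variables when the explanatory variables satisfy a linearity condition. Gaussian networks on every graph satisfy it. We ask which graphs remain possible when the variables are discrete. Call a network exact if no RRLM selects a false variable for any response, and ridge regression recovers the Markov boundary of every node. We prove that a graph carries an exact network of finite-valued variables with strictly positive probabilities if and only if each connected component is chordal or a cycle. For all other graphs, no choice of probabilities, number of levels or numerical coding works. We also give a sharp lower bound on the number of levels of a hub, and we list all connected binary examples with at least four variables.

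**Keywords:** Markov boundary, ridge regularization, discrete networks, chordal graphs, linearity condition

## 1. Introduction

Linear models are often used to select candidate causes of a response that depends nonlinearly on them. Strobl and Visweswaran (2015) gave this practice a justification. Building on Duan and Li (1991) and Li, Artemiou, and Li (2011), they proved that an RRLM with any convex loss stays inside the Markov boundary, provided certain conditional expectations among the explanatory variables are linear.

The usual support for that proviso comes from elliptical distributions (Eaton 1986) and from typical projections in high dimension (Hall and Li 1993). Neither covers the coordinate projections of a discrete vector. Yet the method was evaluated on discrete Bayesian networks, and genotypes and binned expression levels are discrete as well. It is therefore natural to ask which discrete networks can play the role of the Gaussian ones. There is much freedom, since the levels of each variable may be as numerous as we like and may be coded by any distinct numbers.

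Earlier work supplies examples. Random fields with linear regressions go back to the harnesses of Hammersley (1967); see also Kingman (1985). Two-valued stationary Markov chains have linear two-sided regressions (Bryc 2001). Pólya urns and conjugate priors give further cases (Zabell 1982, Diaconis and Ylvisaker 1979). Loh and Wainwright (2013) related discrete graphs and their triangulations to zeros of generalized inverse covariance matrices, and Wermuth and Marchetti (2017) studied linear relations in symmetric Ising models. Zeros of an inverse covariance matrix do not, however, prevent false selections for an arbitrary response (Section 4). We know of no earlier characterization of the possible graphs.

In this paper we give one. The answer consists of the chordal graphs together with one exceptional family, the cycles. Necessity follows from a trace identity. Sufficiency requires a construction, because the linearity equations can far outnumber the parameters even on a tree.

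## 2 Background

### 2.1 Notation

Let $V=\{1,\dots,p\}$. A *design* is a random vector $X=(X_v)_{v\in V}$ in which $X_v$ takes values in a finite set $\mathcal X_v\subset\mathbb R$ of size $q_v\ge2$, and every point of $\prod_v\mathcal X_v$ has positive probability. Its covariance matrix $\Sigma$ is then positive definite. We write $X_{-v}$ for $X$ without $X_v$, and $\gamma$ for the standard normal distribution.

### 2.2 Markov Boundary Theory

By positivity, every response $Y$ has a unique Markov boundary in $X$. It consists of the $v$ for which the law of $Y$ given $X=x$ depends on $x_v$. The *Markov graph* of $X$ joins $u$ and $v$ when $u$ lies in the Markov boundary of $X_v$ in $X_{-v}$.

**Theorem 2.2.1.** (Hammersley–Clifford; see Lauritzen 1996) The Markov graph of a design is contained in $G$ if and only if its probability function is a product of positive functions of the cliques of $G$. ∎

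Following Strobl and Visweswaran (2015), an RRLM is a minimizer of

$$E\{u(\alpha+\beta^TX,Y)\}+\lambda\operatorname{tr}(\beta^T\Sigma\beta),\tag{E1}$$

where $\lambda>0$, $\beta$ is a matrix with $p$ rows, and $u$ is convex in its first argument with finite expectations. It *selects* $v$ if the row $\beta_v$ is nonzero.

### 2.3 Chordal Graph Theory

A graph is *chordal* if it has no chordless cycle of length at least four. The vertices of a connected chordal graph can be numbered so that the set $K_v$ of higher-numbered neighbors of $v$ is a clique, nonempty for $v<p$ (Lauritzen 1996).

Joining $v$ to its *parent* $\pi(v)=\min K_v$ gives the elimination tree, with root $p$. Family terms below refer to this tree. Let $D_v$ consist of $v$ and its descendants. Since $K_v$ is a clique, $K_v\subseteq\{\pi(v)\}\cup K_{\pi(v)}$. Iterating this inclusion gives three standard facts:

- (T1) $K_v$ consists of ancestors of $v$.
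- (T2) Every neighbor of a vertex of $D_v$ lies in $D_v\cup K_v$.
- (T3) $U_v=\{v\}\cup\{c:v\in K_c\}$ is a subtree with top vertex $v$.

### 2.4 Quadrature and Commutative Algebra

**Proposition 2.4.1.** For every $n$ there are infinitely many pairwise disjoint finite sets carrying positive weights that integrate all polynomials of degree at most $n$ exactly against $\gamma$. ∎

Indeed, take the zeros of $H_m+\tau H_{m-1}$, where $H_m$ is the Hermite polynomial, $2m-2\ge n$ and $\tau\in\mathbb R$ (Akhiezer 1965, Chapter 1). Different $\tau$ give disjoint sets because $H_m$ and $H_{m-1}$ have no common zero.

We use the Nullstellensatz, Nakayama's lemma, the integrality of finite ring extensions, and the freeness of submodules of free modules over a principal ideal domain. We also use this consequence of the Artin–Rees lemma (Eisenbud 1995):

**Proposition 2.4.2.** Let $I$ be an ideal of a Noetherian ring, and let $F'\subseteq F$ be finitely generated modules. Then $I^kF\cap F'\subseteq IF'$ for all large $k$. ∎

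## 3 Theoretical Results

### 3.1 Summary

**Definition 3.1.1.** A design is *sound* if every RRLM, for every response, selects only Markov boundary variables. It is *exact* if, in addition, the squared-loss RRLM of each $X_v$ on $X_{-v}$ selects precisely the Markov boundary of $X_v$. ∎

Every nondegenerate Gaussian vector has both properties. Our main result is the following.

**Theorem 3.1.2.** A graph is the Markov graph of an exact design if and only if each of its connected components is chordal or a cycle.

Section 3.2 reduces soundness to linear regressions. Section 3.3 proves necessity, and Sections 3.4 and 3.5 prove sufficiency. Section 3.6 treats variables with few levels.

### 3.2 Soundness and Linear Regressions

The "if" part of the next proposition is the argument of Strobl and Visweswaran, applied to a coordinate hyperplane.

**Proposition 3.2.1.** A design is sound if and only if there are constants $a_v,b_{vu}$ with

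$$E(X_v\mid X_{-v})=a_v+\sum_{u\ne v}b_{vu}X_u\qquad(v\in V).\tag{E2}$$

It is exact if and only if, in addition, $b_{vu}\neq0$ on every edge of its Markov graph.

**Proof.** Assume (E2), and let $v$ be outside the Markov boundary of $Y$. Replace $X_v$ in the linear predictor by the right side of (E2). This takes the conditional expectation of the predictor given $(X_{-v},Y)$, so the loss does not increase, by Jensen's inequality. The penalty decreases by $\lambda\|\beta_v\|^2E\operatorname{var}(X_v\mid X_{-v})$. Hence every minimizer has $\beta_v=0$.

Conversely, let $Z$ be the least squares residual of $X_v$ on $(1,X_{-v})$, and suppose $r=E(Z\mid X_{-v})\not\equiv0$. Take $Y\in\{\pm1\}$ with $E(Y\mid X)=\delta r$ for a small $\delta>0$. Then $v$ is outside the Markov boundary of $Y$. For squared loss, the solution of (E1) is the least squares solution divided by $1+\lambda$, so
$$\beta_v=\frac{\delta Er^2}{(1+\lambda)EZ^2}\ne0.$$

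Finally, under (E2) the squared-loss RRLM for $X_v$ has coefficients $b_{vu}/(1+\lambda)$, and these vanish off the Markov graph. ∎

### 3.3 Chordless Cycles

**Theorem 3.3.1.** Let $C$ be a chordless cycle of length at least four in the Markov graph of a sound design, with nonzero slopes $b_{vu}$ along its edges. Then all variables on $C$ have the same number of levels, and $b_{vu}=0$ whenever $v\in C$ and $u\notin C$.

**Proof.** Number $C$ cyclically and fix a value $z$ of the variables outside it. By Theorem 2.2.1, the conditional law on $C$ is proportional to $\prod_jW_j(x_j,x_{j+1})$, where the matrices $W_j$ have positive entries. Let $\Delta_j$ be the diagonal matrix listing $\mathcal X_j$. Then (E2) says

$$W_{j-1}\{\Delta_j-a_j(z)I\}W_j=b_{j,j-1}\Delta_{j-1}W_{j-1}W_j+b_{j,j+1}W_{j-1}W_j\Delta_{j+1},\tag{E3}$$

where $a_j(z)=a_j+\sum_{u\notin C}b_{ju}z_u$.

We first show that the $W_j$ are invertible. Let $F_j^m$ be the column space of $W_jW_{j+1}\cdots W_{j+m-1}$, winding around the cycle as often as needed. For $m\le0$, let it be the whole space. We claim that

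$$\Delta_jF_j^{m+1}\subseteq F_j^m\quad\text{for all }j,m.\tag{E4}$$

This is trivial for $m\le0$. For $m\ge1$, apply (E3) to a vector $f\in F_{j+1}^{m-1}$. By induction, $\Delta_jW_jf\in F_j^{m-1}$ and $\Delta_{j+1}f\in F_{j+1}^{m-2}$. So the left side and the last term of (E3) lie in $F_{j-1}^m$. Since $b_{j,j-1}\ne0$, so does $\Delta_{j-1}W_{j-1}W_jf$. This proves (E4).

The spaces $F_j^m$ decrease with $m$ and therefore stabilize. The stable space is invariant under $\Delta_j$ and contains a vector with positive entries. The diagonal entries of $\Delta_j$ are distinct, so by the Vandermonde determinant the stable space is the whole space. Thus each $W_j$ is surjective and $q_j\le q_{j+1}$. Going around the cycle, all $q_j$ equal one number $q$ and all $W_j$ are invertible.

Multiply (E3) by $W_{j-1}^{-1}$ on the left and $W_j^{-1}$ on the right, and take traces:

$$q\,a_j(z)=\operatorname{tr}\Delta_j-b_{j,j-1}\operatorname{tr}\Delta_{j-1}-b_{j,j+1}\operatorname{tr}\Delta_{j+1}.$$

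The right side does not depend on $z$. Hence $b_{ju}=0$ for all $u\notin C$. ∎

### 3.4 Polynomial Densities with Linear Regressions

For the converse we first build polynomial densities with respect to Gaussian measure, since quadrature can discretize these without error.

Fix a symmetric real matrix $A$ with zero diagonal. Let $R$ be the ring of real rational functions of $\varepsilon$ with no pole at $0$. It is a local principal ideal domain with maximal ideal $(\varepsilon)$. Put $\Theta=I-\varepsilon A$, whose principal submatrices are invertible over $R$. For $g\in R[x]$ define

$$\Gamma_vg=\int(\Theta x)_v\,g(x)\,\gamma(dx_v).$$

We call $g$ *balanced on* $D$ if $\Gamma_vg=0$ for all $v\in D$.

Generating functions turn balance into a differential condition. Let $T\subseteq V$ and $t=(t_v)_{v\in T}$, and let $\Lambda$ be a polynomial ring over $R$ in finitely many parameters. Degrees will refer to $t$ only. Put $\nabla_v=\sum_{u\in T}\Theta_{vu}\,\partial/\partial t_u$, and for $\phi\in\Lambda[t]$ set

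$$\mathcal N_T(\phi)=\{a\in\Lambda[t]:\ t_v\text{ divides }\nabla_va+a\nabla_v\phi\text{ for all }v\in T\}.$$

The product rule gives

$$\mathcal N_T(\phi)\,\mathcal N_T(\psi)\subseteq\mathcal N_T(\phi+\psi).\tag{E5}$$

In particular $\mathcal N_T(0)$ is a ring, and it is graded. It is an analogue of the rings of quasi-invariants of Chalykh and Veselov (1990).

**Lemma 3.4.1.**

(a) $R[t]$ is a finitely generated module over an $R$-algebra generated by finitely many homogeneous elements of $\mathcal N_T(0)$.

(b) For every $\Lambda$ and $\phi$, there are finitely many $a_i\in\mathcal N_T(\phi)$ and $b_i\in\mathcal N_T(-\phi)$ with $\sum_ia_ib_i=1$.

**Proof.** We use induction on $|T|$, the empty case being trivial. For $S\subsetneq T$ and $u\in T\setminus S$, put
$$h_u=\Theta_{uS}\Theta_{SS}^{-1}t_S,\qquad s_u=t_u-h_u.$$
Then $\nabla_vs_u=0$ for $v\in S$. In the coordinates $(t_S,s)$, the conditions at $v\in S$ are therefore those defining $\mathcal N_S$, with $s$ as extra parameters.

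By (a) for $S$, the linear form $h_u$ is a root of a monic polynomial $\chi_u(z)=z^{m}+c_1z^{m-1}+\dots+c_{m}$ with coefficients in $\mathcal N_S(0)$. Taking homogeneous parts, we may assume that $c_i$ is homogeneous of degree $i$. Define

$$f_S=\prod_{u\in T\setminus S}\chi_u(-s_u)^2.$$

This polynomial is homogeneous of positive degree and satisfies the conditions at $v\in S$. Since $\chi_u(-s_u)=\chi_u(h_u-t_u)$, it is divisible by $t_u^2$ for each $u\in T\setminus S$. Every multiple of $t_u^2$ satisfies the condition at $u$, whatever $\phi$ is. Hence $f_S\in\mathcal N_T(0)$.

(a) On $t_S=0$, the polynomial $f_S$ is a product of powers of the $t_u$, $u\notin S$. Given a nonzero complex point, take $S$ to be its set of zero coordinates. This shows that at $\varepsilon=0$ the $f_S$ have no common zero except the origin. By the Nullstellensatz, and Nakayama's lemma in each degree, $R[t]/(f_S:S\subsetneq T)$ vanishes above some degree $d$. By induction on degree, the monomials of degree at most $d$ generate $R[t]$ over $R[f_S:S\subsetneq T]$.

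(b) Let $J$ be the set of finite sums $\sum a_ib_i$ with $a_i\in\mathcal N_T(\phi)$ and $b_i\in\mathcal N_T(-\phi)$. It is an ideal of $\mathcal N_T(0)$. Apply (b) for $S$ over $\Lambda[s]$, and multiply each $a_i$ and $b_i$ by $f_S$. This gives $f_S^2\in J$.

Let $\mathcal B=\Lambda[f_S:S\subsetneq T]$, a Noetherian ring, and let $I$ be its ideal generated by the $f_S$. The map

$$L:\Lambda[t]\to F=\bigoplus_{v\in T}\Lambda[t]/(t_v),\qquad La=(\nabla_va+a\nabla_v\phi)_v$$

is $\mathcal B$-linear and has kernel $\mathcal N_T(\phi)$. Both modules are finitely generated, by (a).

Let $e_n$ be the Taylor polynomial of degree $n$ of $\exp\{\phi(0)-\phi\}$. All terms of $Le_n$ have degree at least $n$, so for any $k$ we have $Le_n\in I^kF$ once $n$ is large. Proposition 2.4.2, applied to the image of $L$, gives $Le_n=Le'$ for some $e'\in I\Lambda[t]$. Thus $a=e_n-e'$ lies in $\mathcal N_T(\phi)$ and has constant term $1$. In the same way we find $b\in\mathcal N_T(-\phi)$ with constant term $1$.

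Write $ab=1-\nu$, where $\nu\in\mathcal N_T(0)$ has no constant term. As a graded submodule of $\Lambda[t]$, the module $\mathcal N_T(0)$ has finitely many homogeneous generators over $\mathcal B$. Every monomial in the $f_S$ of large degree is divisible by some $f_S^2$. Hence $\nu^k\in J$ for large $k$, and
$$1=ab(1+\nu+\dots+\nu^{k-1})+\nu^k\in J.\qquad∎$$

**Lemma 3.4.2.**

(a) There is a polynomial $h\in R[x]$, balanced on $V$, with $h\equiv1\pmod\varepsilon$.

(b) Let $D$ and $K$ be disjoint, with $A_{uw}=0$ for $u\in D$ and $w\notin D\cup K$. There is an $R[x_K]$-linear projection of $R[x_D,x_K]$ onto its polynomials that are balanced on $D$.

**Proof.** Take $T=D$ and $\Lambda=R[x_K]$. Put $\hat g(t)=\int g(t+z,x_K)\,\gamma^D(dz)$. The map $g\mapsto\hat g$ is $\Lambda$-linear and changes each monomial only by terms of lower degree. It is therefore bijective and fixes $1$. With $\phi_0=|t|^2/2$ we have

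$$\hat g(t)e^{\phi_0}=\int g(z,x_K)\,e^{t^Tz}\,\gamma^D(dz).$$

Applying $\nabla_v+\Theta_{vK}x_K$ and setting $t_v=0$ gives the corresponding transform of $\Gamma_vg$. Hence

$$g\text{ is balanced on }D\iff\hat g\in\mathcal N_D(\phi_0+\phi_1),\qquad\phi_1=t^T\Theta_{DD}^{-1}\Theta_{DK}x_K.\tag{E6}$$

(a) Here $D=V$ and $\phi_1=0$. Take $a_i,b_i$ from Lemma 3.4.1(b) for $\phi_0$, and consider the power series $Q=\exp\{t^T\Theta^{-1}t/2-\phi_0\}$. Since $\nabla_vQ=(t_v-\nabla_v\phi_0)Q$, the series $\nabla_v(b_iQ)$ is divisible by $t_v$. So the truncation $[b_iQ]_n$ at degree $n$ lies in $\mathcal N_V(0)$.

Choose $n\ge\max_i\deg b_i$ and put $\hat h=\sum_ia_i[b_iQ]_n$. It lies in $\mathcal N_V(\phi_0)$ by (E5). Since $Q\equiv1\pmod\varepsilon$, we have $\hat h\equiv\sum_ia_ib_i=1$.

(b) Over $R$, the module $\mathcal N_D(\phi_0)$ is the kernel of a linear map into a free module. The image is free, so the kernel is a direct summand. Choose a projection $\Pi_0$ onto it and extend it linearly in $x_K$. Now take $a_i,b_i$ from Lemma 3.4.1(b) for $\phi_1$. By (E5), the map $f\mapsto\sum_ia_i\Pi_0(b_if)$ takes values in $\mathcal N_D(\phi_0+\phi_1)$ and fixes each element of that module. Transport it by (E6). ∎

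### 3.5 Chordal Graphs

The polynomial $h$ satisfies the regression equations but need not factorize over cliques. We expand it along the elimination tree, as in hierarchical tensor formats (Hackbusch and Kühn 2009). We then store each summation index in the variables of a clique by additive secret sharing, so that summing out any one member of the clique sums out the index.

**Theorem 3.5.1.** Let $G$ be chordal, and let $A$ be a symmetric matrix that vanishes on the diagonal and off the edges of $G$. There are finite sets $\mathcal X_v$ that, for every sufficiently small $\varepsilon>0$, carry a design whose Markov graph is contained in $G$ and which satisfies
$$E(X_v\mid X_{-v})=\varepsilon\sum_uA_{vu}X_u\qquad(v\in V).$$

**Proof.** Taking components independent, we may assume that $G$ is connected. We use the notation of Section 2.3.

*Step 1: An expansion at each vertex.* By (T2), Lemma 3.4.2(b) gives a projection $\Pi_v$ for $(D_v,K_v)$. We use one distinguished index $*$ and one index for each monomial $x_{D_v}^\alpha$.

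Let $B_{v,*}$ be $h$ with the variables outside $D_v\cup K_v$ set to zero, and let $B_{v,\alpha}=\Pi_v(x_{D_v}^\alpha)$. All of these are balanced on $D_v$. For $g\in R[x]$ define

$$\ell_{v,*}(g)=g|_{x_{D_v}=0},\qquad\ell_{v,\alpha}(g)=\text{the coefficient of }x_{D_v}^\alpha\text{ in }g-\ell_{v,*}(g)B_{v,*}.$$

If $g$ is balanced on $D_v$, so is $g-\ell_{v,*}(g)B_{v,*}$. That difference is then fixed by $\Pi_v$, extended linearly in the remaining variables. We obtain the finite expansion

$$g=\sum_i\ell_{v,i}(g)\,B_{v,i}.\tag{E7}$$

Each $\ell_{v,i}$ is linear over polynomials in the variables outside $D_v$, and it maps $R[x_{D_v}]$ into $R[x_{K_v}]$. By (T2), it commutes with $\Gamma_w$ for $w\notin D_v\cup K_v$. If neither of $u,v$ descends from the other, then $D_u$ is disjoint from $D_v\cup K_v$ by (T1), and the maps $\ell$ of $u$ and $v$ commute.

*Step 2: Clique factors.* Give each vertex $v$ an index $i_v$ and define

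$$\kappa_v=\Big(\prod_{c\text{ child of }v}\ell_{c,i_c}\Big)B_{v,i_v}\ \in R[x_v,x_{K_v}].$$

Let $U$ be a subtree with top vertex $v$. Let $\partial U$ be the set of children of its members that lie outside it. We claim that

$$\sum_{(i_u)_{u\in U\setminus\{v\}}}\ \prod_{u\in U}\kappa_u=\Big(\prod_{c\in\partial U}\ell_{c,i_c}\Big)B_{v,i_v}.\tag{E8}$$

For $U=\{v\}$ this is the definition. To add a vertex $c\in\partial U$, let $g$ be the right side with $\ell_{c,i_c}$ omitted. By the commutation rules, $g$ is balanced on $D_c$. With $d$ running over the children of $c$, the new left side is

$$\sum_{i_c}\ell_{c,i_c}(g)\Big(\prod_d\ell_{d,i_d}\Big)B_{c,i_c}=\Big(\prod_d\ell_{d,i_d}\Big)g$$

by (E7). This proves the claim.

Take $U=U_v$, which is a subtree by (T3). For $c\in\partial U_v$ we have $v\notin D_c\cup K_c$, so $\Gamma_v$ commutes with the maps on the right of (E8). Since $\Gamma_vB_{v,i_v}=0$,

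$$\sum_{(i_u)_{u\in U_v\setminus\{v\}}}\Gamma_v\Big(\prod_{u\in U_v}\kappa_u\Big)=0\quad\text{for all values of the other indices.}\tag{E9}$$

We now make the index sets finite. Keep only $*$ at the root. Proceeding downward, keep at each child the index $*$ and all indices that occur in a nonzero factor of its parent with a kept parent index. There are finitely many, say $m_v$ at vertex $v$. For kept values of the other indices, only zero terms have been dropped from (E9).

*Step 3: Positivity.* Modulo $\varepsilon$ we have $B_{v,*}\equiv1$, $\ell_{v,*}(1)=1$ and $\ell_{v,\alpha}(1)\equiv0$. So as $\varepsilon\downarrow0$, coefficient by coefficient:

- $\kappa_v\to1$ if all its indices are $*$;
- $\kappa_v=O(\varepsilon)$ if $i_v=*$ and some child has another index;
- $\kappa_v=O(1)$ otherwise.

Put $\eta_v=\varepsilon^{|D_v|/p}$. Multiply $\kappa_v$ by $\eta_v$ if $i_v\ne*$, and divide it by $\eta_c$ for each child with $i_c\neq*$. Since $\sum_c|D_c|=|D_v|-1$, every entry in the last two cases becomes $O(\varepsilon^{1/p})$.

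Next, for each $c<p$, choose an orthogonal matrix that sends the basis vector $*$ to $m_c^{-1/2}(1,\dots,1)^T$. Apply it to the index $i_c$ in both $\kappa_c$ and $\kappa_{\pi(c)}$.

Both operations cancel on the summed indices of (E9) and act linearly on the others, so (E9) is preserved. Every entry of every $\kappa_v$ now converges coefficientwise to a positive constant. The degrees in $x$ are bounded independently of $\varepsilon$.

*Step 4: The levels.* Identify the index set of $c$ with $\mathbb Z/m_c$. For each $v$ and each vector of shares
$$\sigma=(\sigma_c)_{c:\,v\in K_c},\qquad\sigma_c\in\mathbb Z/m_c,$$
choose a quadrature rule from Proposition 2.4.1 with at least two nodes that is exact for the integrands in (E9). Choose disjoint node sets for different $\sigma$, and let $\mathcal X_v$ be their union. A level $x_v$ then determines a weight $\omega_v(x_v)>0$ and shares $\sigma_{v,c}(x_v)$. Define

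$$i_c(x)=\sum_{v\in K_c}\sigma_{v,c}(x_v)\bmod m_c,\qquad P(x)\propto\prod_v\omega_v(x_v)\,\kappa_v,$$

where each $\kappa_v$ is evaluated at $x$ and at the indices $i(x)$.

The sets $\mathcal X_v$ do not depend on $\varepsilon$, so $P$ is strictly positive for small $\varepsilon$. For a child $c$ of $v$ we have $K_c\subseteq\{v\}\cup K_v$. Thus the factor at $v$, including its indices, depends only on the clique $\{v\}\cup K_v$. By Theorem 2.2.1, the Markov graph is contained in $G$.

Finally, fix $x_{-v}$. Only the factors $\kappa_u$ with $u\in U_v$ depend on $x_v$. As the share vector of $v$ varies, the indices $(i_u)_{u\in U_v\setminus\{v\}}$ take every value exactly once, and the other indices stay fixed. Within each node set, the weighted sum is an integral against $\gamma$. Hence $\sum_{x_v}(\Theta x)_vP(x)$ is a multiple of the left side of (E9), and it vanishes. This is the asserted regression. ∎

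**Proof of Theorem 3.1.2.** In an exact design, all edges have nonzero slopes. By Theorem 3.3.1, a chordless cycle of length at least four is then an entire component.

Conversely, for a chordal component apply Theorem 3.5.1 to its adjacency matrix. The nonzero slopes force every edge into the Markov graph. For a cycle take $P(x)\propto\exp(\sum_jx_jx_{j+1})$ on $\{\pm1\}^p$, for which
$$E(X_j\mid X_{-j})=\tfrac12\tanh(2)\,(X_{j-1}+X_{j+1}).$$
Make the components independent and apply Proposition 3.2.1. ∎

### 3.6 Variables with Few Levels

The construction uses many levels. Some growth is unavoidable.

**Theorem 3.6.1.** If a vertex $v$ of an exact design has $d$ pairwise nonadjacent neighbors, then $d\le2q_v-2$. Equality is attained for every $q_v\ge2$.

**Proof.** Fix all other variables, and consider two levels of each of the $d$ neighbors. Let $S$ be the set of neighbors at their second level. Theorem 2.2.1 and (E2) give

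$$\sum_{y\in\mathcal X_v}w(y)\Big(y-a-\sum_{k\in S}c_k\Big)\prod_{k\in S}\rho_k(y)=0\qquad(S\subseteq\{1,\dots,d\}),\tag{E10}$$

with $w,\rho_k>0$ and $c_k\ne0$.

Consider the $2q_v$-dimensional algebra of expressions $f_0+f_1\zeta$, where $f_0,f_1$ are functions on $\mathcal X_v$ and $\zeta^2=0$. Put
$$g_k=\rho_k(1+c_k\zeta),\qquad\Phi(f_0+f_1\zeta)=\sum_yw(y)\{(y-a)f_0(y)-f_1(y)\}.$$
Let $M_0=\mathbb R\cdot1$ and $M_k=M_{k-1}+g_kM_{k-1}$. By (E10), $\Phi$ vanishes on $M_d$, whereas $\Phi(\zeta)\ne0$.

If $M_k=M_{k-1}$, then this space contains every polynomial in $g_k$. By Hermite interpolation, choose a polynomial $f$ with $f(\rho)=0$ and $f'(\rho)=1/(c_k\rho)$ at every value $\rho$ of $\rho_k$. Then $f(g_k)=\zeta$, a contradiction. Therefore $d+1\le\dim M_d\le2q_v-1$.

For equality, let $X_v$ follow the $q$-point Gauss–Legendre rule on $(0,1)$. Given $X_v$, let $d=2q-2$ leaves be independent Bernoulli$(X_v)$ variables. The posterior mean involves only moments up to order $2q-1$, which are those of the uniform distribution. It therefore equals $(1+\sum_kX_k)/(d+2)$. ∎

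For binary variables, the conditional mean determines the conditional law, so every sound design is exact. We can then list the distributions themselves. Components are independent, and for $p\le3$ condition (E2) is at most one equation per variable, so we consider connected graphs with $p\ge4$.

**Theorem 3.6.2.** Let $X\in\{\pm1\}^p$ be a design with a connected Markov graph and $p\ge4$. Then $X$ is sound if and only if, after permuting variables and changing signs, it is one of the following.

1. An Ising path with fields only at its ends: $P(x)\propto\exp(h_1x_1+h_px_p+\sum_{j<p}J_jx_jx_{j+1})$.
2. An Ising cycle without fields.
3. An urn law, specified by $E(X_j\mid X_{-j})=a+b\sum_{k\ne j}X_k$ with $|a|+(p-1)|b|<1$.
4. A law on four variables, specified by (E2) with zero intercepts and symmetric slopes $b_{12}=b_{34}=\rho_1$, $b_{13}=b_{24}=\rho_2$, $b_{14}=b_{23}=\rho_3$, where $\sum_i|\rho_i|<1$.

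**Proof.** Write $b_{j0}=a_j$ and $x_0=1$. For a pair $j,k$, put $u_j=\sum_{l\ne j,k}b_{jl}x_l$, where $l$ may be $0$. The conditional odds ratio of the pair, computed from (E2) at $j$, is
$$\frac{(1+b_{jk})^2-u_j^2}{(1-b_{jk})^2-u_j^2}.$$
On an edge, it agrees with the one computed at $k$ exactly when

$$(1+b_{jk}^2-u_j^2)/b_{jk}=(1+b_{kj}^2-u_k^2)/b_{kj}.\tag{E11}$$

Conversely, conditional means in $(-1,1)$ whose odds ratios agree define a unique positive law, because squares generate all cycles of the cube. Families 3 and 4 satisfy (E11), so they exist and are sound. Families 1 and 2 are sound because every function of one sign is affine and every odd function of two signs is linear.

Now let $X$ be sound. Put $\delta_j=(\Sigma^{-1})_{jj}$ and $\delta_0=1$, and write $b_{jl}=r_{jl}\sqrt{\delta_l/\delta_j}$. For $j,l\in V$, the $r_{jl}$ are the partial correlations. With zero diagonal, they form a symmetric matrix $r$ such that $I-r$ is positive definite. Comparing coefficients in (E11) gives, for each edge $jk$ and distinct $l,m\notin\{j,k\}$,

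$$r_{jl}r_{jm}=r_{kl}r_{km},\tag{E12}$$
$$(1-r_{jk}^2)(\delta_j-\delta_k)=\sum_{l\ne j,k}(r_{jl}^2-r_{kl}^2)\,\delta_l.\tag{E13}$$

Suppose first that each regression has at most two nonzero coefficients, counting the intercept. Then the graph is a path or a cycle, and the law is an Ising model by Theorem 2.2.1. A vertex with two neighbors has an odd conditional mean and hence no field. This gives families 1 and 2.

Otherwise some $j$ has at least three. For any neighbor $k$, (E12) shows that $r_{jl}\ne0$ implies $r_{kl}\ne0$ for $l\ne j,k$. So $k$ also has at least three, and the implication reverses. By connectedness, the graph is complete and the intercepts are either all zero or all nonzero.

If $p\ge5$ or the intercepts are nonzero, each pair $j,k$ has at least three further indices with nonzero coefficients. Then (E12) gives $r_{jl}=s_{jk}r_{kl}$ for all $l\ne j,k$, with a single sign $s_{jk}$. By (E13), $\delta_1=\dots=\delta_p$. Change signs so that every $s_{1k}=1$. For distinct $k,l>1$ we get $r_{1l}=r_{kl}=r_{1k}$, and also $r_{k0}=r_{10}$. This is family 3.

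The remaining case is $p=4$ with zero intercepts. Multiplying (E12) for the pairs $12$ and $34$ gives $r_{13}^2=r_{24}^2$, and likewise for the other opposite edges. By (E12) again, the three signs $r_{12}/r_{34}$, $r_{13}/r_{24}$ and $r_{14}/r_{23}$ coincide. Changing the sign of $X_1$ if needed, opposite edges have common values $\rho_1,\rho_2,\rho_3$. Now (E13) reads

$$(1-\rho_1^2)(\delta_1-\delta_2)=(\rho_2^2-\rho_3^2)(\delta_3-\delta_4),\qquad(1-\rho_1^2)(\delta_3-\delta_4)=(\rho_2^2-\rho_3^2)(\delta_1-\delta_2).$$

The eigenvalues $1-\rho_1\pm(\rho_2+\rho_3)$ and $1+\rho_1\pm(\rho_2-\rho_3)$ of $I-r$ are positive, so $1-\rho_1^2>|\rho_2^2-\rho_3^2|$. Hence $\delta_1=\delta_2$, and by symmetry all four are equal. This is family 4. In families 3 and 4, the stated inequalities say that the conditional means lie in $(-1,1)$. ∎

## 4 Examples

### 4.1 A Hub

Let $X_0$ be a fair sign. Let $X_1,X_2,X_3$ be conditionally independent signs with mean $\rho X_0$, where $0<\rho<1$. The inverse covariance matrix displays this star correctly. However, $E(X_0\mid X_1,X_2,X_3)$ contains the term
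$$-\frac{2\rho^3}{1+3\rho^2}X_1X_2X_3.$$
If $Y$ is $X_1X_2X_3$ plus independent noise, the squared-loss RRLM selects $X_0$ for every $\lambda$, although $X_0$ is outside the Markov boundary. By Theorem 3.6.1, no exact design on this star has a binary hub. A hub with three levels can have four leaves but not five.

### 4.2 A Small Bayesian Network

Consider the two directed paths $1\to2\to3\to5$ and $1\to4\to5$. The moral graph has the chordless cycle $1,2,3,4$, with vertex $5$ attached. A generic linear Gaussian model on this network is exact. By Theorem 3.1.2, no design with this Markov graph is exact, however many levels it has. The same holds for every rectangular grid containing a $2\times3$ block.

## 5 Discussion

For Gaussian variables, the guarantees of RRLMs place no restriction on the network. For finite-valued variables, they force each component to be chordal or a cycle. With binary variables, only paths, cycles and complete graphs remain.

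The restriction comes from combining linear regressions with a graph that those regressions display. By Theorem 3.5.1, applied to a chordal supergraph, every graph is the graph of nonzero slopes of some sound design. Every graph is also the Markov graph of a sound design with all slopes zero: multiply a positive-valued design on that graph by independent fair signs.

Our results have limitations. They concern exact zeros in the population, so they do not rule out small false coefficients or useful rankings on other graphs. They assume that every configuration has positive probability. The chordal construction gives weak dependence and no useful upper bound on the number of levels. It would be interesting to find the fewest levels that a given chordal graph requires, and the smallest departure from linearity that $q$ levels permit on an excluded graph.
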